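\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.95cm,right=2.95cm,top=2.8cm,bottom=2.8cm]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ld}{\mathcal{L}^d}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[$L^{p,q}$ estimates in martingale transport]
{$L^{p,q}$ estimates in martingale transport:\\ a quantitative Strassen theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f^+$ and $f^-$ be probability densities in convex order on a convex body of $\R^d$, with $f^+$ bounded away from zero. We prove that they are the marginals of a martingale $(X,Y)$ such that $|X-Y|\le C\|f^--f^+\|_{L^\infty}^{1/2}$ almost surely. The exponent and the norm are optimal, the dimension is arbitrary, and no smoothness or irreducibility is assumed. The proof rests on a martingale substitute for displacement interpolation which preserves summability. It also gives the corresponding estimates in the Lorentz spaces $L^{p,q}$, a martingale transport density as summable as the data, up to and including $L^\infty$, and martingale diffusions with prescribed marginals and bounded volatility.
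\end{abstract}
\maketitle

\section{Introduction}

Fix a compact convex set $\Omega\subset\R^d$ with non-empty interior and diameter $D$, and two probability measures $\mu=f^+\cdot\Ld$ and $\nu=f^-\cdot\Ld$ on it. Put $f:=f^--f^+$. A transport plan $\gamma\in\Pi(\mu,\nu)$ is a \emph{martingale plan} if the mass leaving each point $x$ keeps its barycenter at $x$, that is,
$$\int_{\Omega\times\Omega}\psi(x)\,(y-x)\dd\gamma(x,y)=0\qquad\text{for every bounded Borel function }\psi.$$
By Strassen's theorem \cite{Str}, which holds for arbitrary finite measures on $\Omega$, such a plan exists if and only if the two measures are in \emph{convex order}:
$$\mu\preceq\nu\quad:\Longleftrightarrow\quad\int_\Omega\psi\dd(\nu-\mu)\ge0\quad\text{for every convex }\psi:\R^d\to\R .$$
We assume $\mu\preceq\nu$ throughout. Strassen's theorem does not say how far the mass has to travel. This is measured, for $1\le r\le\infty$, by the martingale Kantorovich problem
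$$\text{(MKP)}\qquad M_r(\mu,\nu):=\inf\Big\{\big\|\,|x-y|\,\big\|_{L^r(\gamma)}:\ \gamma\in\Pi(\mu,\nu)\text{ is a martingale plan}\Big\}.$$
For $r=2$ there is nothing to minimize, since every martingale plan satisfies
\begin{equation}\label{quad}
\int_{\Omega\times\Omega}|x-y|^2\dd\gamma=\int_\Omega|x|^2f(x)\dd x .
\end{equation}
Hence a perturbation of $\mu$ of size $\varepsilon$ in a fixed direction forces displacements of order at least $\sqrt\varepsilon$. The obvious plan leaves the common mass in place and moves a mass of order $\varepsilon$ over a distance of order one. We ask whether one can instead move every particle by $O(\sqrt\varepsilon)$.

Without the martingale constraint, the analogous question is answered by the summability of the \emph{transport density}, the modulus of the minimal flow $v$ with $\nabla\cdot v=\mu-\nu$. De Pascale, Evans and Pratelli \cite{DEP,DP} and Santambrogio \cite{San} proved that it is in $L^p$ when the data are, for $1\le p\le\infty$, and Dweik \cite{Dw} extended this to the Lorentz spaces $L^{p,q}$. If $f^\pm$ are bounded away from zero, the Dacorogna--Moser velocity field $v/((1-t)f^++tf^-)$ (see \cite{DM}) then bounds the Wasserstein distance $W_p(\mu,\nu)$ by a multiple of $\|f\|_{L^p}$, also for $p=\infty$.

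For a martingale plan $\gamma$, the corresponding object is the matrix-valued measure
\begin{equation}\label{sigmagamma}
\langle\sigma^\gamma,\Psi\rangle:=\int_{\Omega\times\Omega}\int_0^1(1-s)\,\Psi\big((1-s)x+sy\big):(y-x)\otimes(y-x)\dd s\dd\gamma(x,y).
\end{equation}
By Taylor's formula it solves
\begin{equation}\label{eq}
\dv^2\sigma:=\sum_{i,j}\partial_i\partial_j\sigma_{ij}=f\quad\text{in }\mathcal D'(\R^d),\qquad\sigma\ge0,\qquad\operatorname{spt}\sigma\subset\Omega,
\end{equation}
where $\sigma\ge0$ means symmetric and positive semidefinite. We call any solution of \eqref{eq} a \emph{martingale transport density}. Such measures appear in the description of the polar cone of convex functions by Lions \cite{Lio} and by Carlier and Lachand-Robert \cite{CL}. They minimize the second-order Beckmann problem of Bo{\l}botowski and Bouchitt\'e \cite{BB}, where the representation \eqref{sigmagamma} can also be found.

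For $d=1$ the solution of \eqref{eq} is unique and is obtained by integrating $f$ twice. Huesmann and Trevisan \cite{HT} carry out a martingale Dacorogna--Moser construction in that case. For $d\ge2$ uniqueness fails, and a given plan may produce a bad solution. For instance, let $x$ be uniform in the unit ball and let $y=-x$ or $y=3x$ with equal probabilities. Both densities are bounded, but $\tr\sigma^\gamma(B(0,r))$ is at least of order $r$, so $\sigma^\gamma$ is unbounded. Linear elliptic theory gives bounded solutions of $\dv^2\sigma=f$, but does not preserve the sign.

Concerning (MKP) itself, the closest results we know are the martingale Wasserstein inequalities of Jourdain and Margheriti \cite{JM} and Jourdain and Shao \cite{JS}. For $2\le r<\infty$ they bound $M_r^r$ by $W_r$ times a moment of $\nu$. For a perturbation of size $\varepsilon$ this gives $M_r=O(\varepsilon^{1/r})$, and nothing for $r=\infty$. The passage from $d=1$ to $d\ge2$ is known to be delicate: martingale transport is unstable in higher dimension \cite{BJ}, and the multidimensional Kellerer theorem of Pammer, Robinson and Schachermayer \cite{PRS} produces a diffusion after a Gaussian regularization of the marginals.

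Our main result answers the question above in every dimension. With $C$ depending only on $d$, we prove in Theorem \ref{jumps} that
\begin{equation}\label{goal1}
f^+\ge c>0\ \text{ on }\Omega\quad\Longrightarrow\quad M_\infty(\mu,\nu)\le C\,D\,\sqrt{\frac{\|f^--f^+\|_{L^\infty}}{c}}\,,
\end{equation}
together with its version for $f\in L^{p,q}(\Omega)$. With no lower bound on the densities, we prove in Theorem \ref{density} that
\begin{equation}\label{goal2}
f\in L^\infty(\Omega)\quad\Longrightarrow\quad\text{\eqref{eq} has a solution }\sigma\in L^\infty(\Omega),
\end{equation}
and that the same $\sigma$ lies in every $L^p$ and $L^{p,q}$ containing $f$. Theorems \ref{interpolation} and \ref{volatility} give the continuous-time consequences. Appendix \ref{app} collects what we need about rearrangements and Lorentz spaces.

\section{New estimates on the martingale transport density}

The proofs in \cite{San,Dw} estimate the displacement interpolation by $f^+$ near the initial time and by $f^-$ near the final time, for one and the same plan. They use that the plan is monotone and that the problem is symmetric in time. A martingale plan must split mass and cannot be reversed, so neither property is available here.

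We use instead a mixture of monotone maps indexed by a noise. This structure is that of Bass martingales \cite{Bass,BBHK,BBST}, in the form with non-Gaussian noise introduced by Tschiderer \cite{Tsc}; see also \cite{Mar}. When the noise is frozen, the particles follow a generalized geodesic in the sense of \cite{AGS}. The starting point then still has law $\mu$, but the law of the end point is no longer dominated by $\nu$. The new step is to split the noise into a bounded part, revealed first, and a part with exponential tails, revealed second. Each of the two parts provides the regularity needed to control the motion caused by the other.

From now on $C$ denotes constants depending only on $d$, and we fix finite Borel representatives of $f^\pm$. For a convex function $u$, we write $\{\nabla u\in E\}$ for the set of points where $u$ is differentiable and its gradient lies in $E$. The first lemma is a form of the Jacobian estimate of McCann \cite{McC}, which is also behind the bounds on barycenters in \cite{AC}.

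\begin{lemma}\label{compare}
Let $u,v:\R^d\to\R$ be convex, and suppose that $v-\theta u$ is convex for some $\theta>0$. Let $\beta$ be a non-negative Borel measure such that $\beta(\{\nabla u\in E\})\le K\Ld(E)$ for all Borel sets $E$. Then
$$\beta(\{\nabla v\in E\})\le K\theta^{-d}\Ld(E)\qquad\text{for all Borel sets }E.$$
\end{lemma}

\begin{proof}
The Monge--Amp\`ere measure $A\mapsto\Ld(\partial u(A))$ is superadditive and homogeneous of degree $d$ with respect to the convex function $u$ (see \cite[Chapter 2]{Fig17}). Hence $\Ld(\partial v(A))\ge\theta^d\Ld(\partial u(A))$ for every Borel set $A$. Take $A=\{\nabla v\in E\}$, so that $\partial v(A)\subset E$. Since $v$ is the sum of the convex functions $\theta u$ and $v-\theta u$, the function $u$ is differentiable on $A$. Let $F$ be a Borel set containing $\partial u(A)$ and having the same Lebesgue measure. Then $A\subset\{\nabla u\in F\}$, and so $\beta(A)\le K\Ld(F)\le K\theta^{-d}\Ld(E)$.
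\end{proof}

Consider the even probability densities
$$b:=\frac{1}{\omega_d}\one_{\overline B(0,1)},\qquad g(z):=\frac{e^{-|z|}}{d!\,\omega_d},\qquad k:=b*g,$$
where $\omega_d$ is the volume of the unit ball. Since $\log g$ is $1$-Lipschitz,
\begin{equation}\label{harnack}
e^{-2}g(z)\le k(z+h)\le e^2g(z)\qquad\text{for all }z\in\R^d,\ |h|\le1.
\end{equation}
An exact Bass representation can only be expected for irreducible pairs $(\mu,\nu)$; see \cite{BBST,Tsc}. We avoid this issue by penalizing the martingale constraint.

\begin{lemma}\label{bass}
For every $\varepsilon>0$ there are a convex function $\phi:\R^d\to\R$, with $\nabla\phi\in\Omega$ a.e., and a bounded Borel map $\zeta:\Omega\to\R^d$ such that
\begin{enumerate}
\item[(a)] $(\nabla\phi)_\#\big((\zeta_\#\mu)*k\big)=\nu$;
\item[(b)] $x=\nabla(\phi*k)(\zeta(x))+\varepsilon\zeta(x)$ for $\mu$-a.e.\ $x$;
\item[(c)] $\varepsilon\int_\Omega|\zeta|^2\dd\mu\le CD$.
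\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the set of probability measures $\pi$ in the variables $(x,\xi,y)\in\Omega\times\R^d\times\Omega$ whose marginal in $(x,\xi)$ is $\mu\otimes(k\cdot\Ld)$ and whose marginal in $y$ is $\nu$. It is convex and weakly compact. For $\pi\in\mathcal P$ put $r_\pi(x):=x-\E_\pi[y\,|\,x]$, which is affine in $\pi$, and
$$J(\pi):=\int\xi\cdot y\dd\pi-\frac1{2\varepsilon}\int_\Omega|r_\pi|^2\dd\mu .$$
The first term is weakly continuous, because $y$ is bounded and $\xi$ has a fixed integrable law. Moreover,
$$\frac12\int_\Omega|r_\pi|^2\dd\mu=\sup_{\psi\in C(\Omega,\R^d)}\Big\{\int\psi(x)\cdot(x-y)\dd\pi-\frac12\int_\Omega|\psi|^2\dd\mu\Big\}$$
is lower semicontinuous. So $J$ has a maximizer $\pi$. Set $\zeta:=r_\pi/\varepsilon$, so that $|\zeta|\le D/\varepsilon$.

Differentiating $J$ along the segment from $\pi$ to any $\pi'\in\mathcal P$ gives
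\begin{equation}\label{EL}
\int(\zeta(x)+\xi)\cdot y\dd(\pi'-\pi)\le0 .
\end{equation}
The law of $w:=\zeta(x)+\xi$ is $\alpha:=(\zeta_\#\mu)*k$. It has a positive density and a finite second moment. Any plan in $\Pi(\alpha,\nu)$ is the law of $(w,y)$ under some $\pi'\in\mathcal P$: it suffices to draw $y$ from its conditional law given $w$. By \eqref{EL}, the law of $(w,y)$ under $\pi$ is therefore optimal for the quadratic cost. Brenier's theorem \cite{Bre} gives a convex function $\phi$ such that $y=\nabla\phi(w)$ $\pi$-a.e. As $\alpha$ has a positive density, $\phi$ is finite on $\R^d$ and $\nabla\phi\in\Omega$ a.e. This proves (a). It also gives $\E_\pi[y\,|\,x]=\nabla(\phi*k)(\zeta(x))$, which is (b).

Finally, a martingale plan in $(x,y)$, taken independent of $\xi$, is an element of $\mathcal P$ on which $J$ vanishes. Hence $J(\pi)\ge0$, that is,
$$\frac\varepsilon2\int_\Omega|\zeta|^2\dd\mu\le\int\xi\cdot y\dd\pi=\int\xi\cdot(y-x)\dd\pi\le D\int_{\R^d}|\xi|\,k(\xi)\dd\xi .\qedhere$$
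\end{proof}

Fix $\varepsilon$, $\phi$ and $\zeta$ as in Lemma \ref{bass}. Take independent random variables $X_0,\xi_1,\xi_2$ with densities $f^+,b,g$, and set
$$W_0:=\zeta(X_0),\qquad W_1:=W_0+\xi_1,\qquad W_2:=W_1+\xi_2 .$$
Since $\phi$ is Lipschitz, the convex functions
$$u_0:=\phi*k+\frac\varepsilon2|\cdot|^2,\qquad u_1:=\phi*g+\frac\varepsilon2|\cdot|^2$$
are of class $C^1$. By (b), $X_0=\nabla u_0(W_0)$. Define
$$X_1:=\nabla u_1(W_1),\qquad X_2:=\nabla\phi(W_2).$$
By (a), $X_2$ has law $\nu$. Averaging over $\xi_1$ and $\xi_2$ gives
\begin{equation}\label{almost}
\E[X_1\,|\,X_0]=X_0,\qquad\E[X_2\,|\,X_0,\xi_1]=X_1-\varepsilon W_1 .
\end{equation}
For any triple $(X_0,X_1,X_2)$ we denote by
$$X_{j+s}:=(1-s)X_j+sX_{j+1},\qquad j\in\{0,1\},\ s\in[0,1],$$
the broken line through it. Finally, let
$$\ell(t):=1\quad\text{for }0\le t\le1,\qquad\ell(t):=\Big(1+\log\frac1{2-t}\Big)^d\quad\text{for }1<t<2 .$$
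Notice that $\int_0^2\ell(t)\dd t\le C$.

\begin{proposition}\label{key}
For every $t\in[0,2)$ and every Borel set $E\subset\R^d$,
\begin{equation}\label{keyest}
\E\left[\frac{\one_E(X_t)}{\max\{f^+(X_0),f^-(X_2)\}}\right]\le C\,\ell(t)\,\Ld(E).
\end{equation}
\end{proposition}

\begin{proof}
Both $f^+(X_0)$ and $f^-(X_2)$ are almost surely positive. Define
$$\beta_0(A):=\E\Big[\frac{\one_A(W_0)}{f^+(X_0)}\Big],\qquad\beta_1(A):=\E\Big[\frac{\one_A(W_1)}{f^+(X_0)}\Big],\qquad\beta_2(A):=\E\Big[\frac{\one_A(W_2)}{f^-(X_2)}\Big].$$
Since $X_0$ and $X_2$ have densities $f^+$ and $f^-$, for all Borel sets $E$ we have
\begin{equation}\label{ends}
\beta_0(\{\nabla u_0\in E\})\le\Ld(E),\qquad\beta_2(\{\nabla\phi\in E\})\le\Ld(E).
\end{equation}

\emph{The first segment.} Let $t\in[0,1]$ and $|h|\le1$. By \eqref{harnack}, the kernel $g(\cdot+h)-e^{-2}k$ is non-negative, so its convolution with $\phi$ is convex. Adding the quadratic terms, we find that $u_1(\cdot+h)-e^{-2}u_0$ is convex. Hence $v_h-e^{-2}u_0$ is convex, where
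$$v_h:=(1-t)u_0+t\,u_1(\cdot+h).$$
We have $X_t=\nabla v_{\xi_1}(W_0)$, and $\xi_1$ is independent of $X_0$. Lemma \ref{compare} and \eqref{ends} give
\begin{equation}\label{first}
\E\Big[\frac{\one_E(X_t)}{f^+(X_0)}\Big]=\int b(h)\,\beta_0(\{\nabla v_h\in E\})\dd h\le e^{2d}\Ld(E).
\end{equation}
This proves \eqref{keyest} for $t\le1$. For $t=1$, \eqref{first} reads
\begin{equation}\label{middle}
\beta_1(\{\nabla u_1\in E\})\le e^{2d}\Ld(E).
\end{equation}

\emph{The second segment.} Let $t=1+s$ with $0<s<1$. For $z\in\R^d$ put
$$V_z:=(1-s)u_1+s\,\phi(\cdot+z),\qquad A_z:=\{\nabla V_z\in E\}.$$
Almost surely $X_t=\nabla V_{\xi_2}(W_1)$. Conditioning on $\xi_2$, the left-hand side of \eqref{keyest} equals $\int_{\R^d}I(z)\dd z$, where
$$I(z):=g(z)\,\E\left[\frac{\one_{A_z}(W_1)}{\max\{f^+(X_0),\,f^-(\nabla\phi(W_1+z))\}}\right].$$
We bound $I(z)$ in two ways. First keep only $f^+$ in the denominator. Since $V_z-(1-s)u_1$ is convex, Lemma \ref{compare} and \eqref{middle} give
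\begin{equation}\label{fromplus}
I(z)\le g(z)\,\beta_1(A_z)\le e^{2d}(1-s)^{-d}g(z)\,\Ld(E).
\end{equation}
Next keep only $f^-$. The variables $W_1$ and $W_2$ have the densities
$$a_1(w)=\omega_d^{-1}\,\PP(|w-W_0|\le1),\qquad a_2(w)=\E\,[k(w-W_0)].$$
On the event $|w-W_0|\le1$ we have $k(w+z-W_0)\ge e^{-2}g(z)$ by \eqref{harnack}. Therefore
$$g(z)\,a_1(w)\le e^2\omega_d^{-1}\,a_2(w+z)\qquad\text{for all }w,z\in\R^d,$$
and so
$$I(z)\le\int_{A_z}\frac{g(z)\,a_1(w)}{f^-(\nabla\phi(w+z))}\dd w\le e^2\omega_d^{-1}\,\beta_2(A_z+z).$$
The function $V_z(\cdot-z)-s\phi$ is convex, and $A_z+z=\{\nabla V_z(\cdot-z)\in E\}$. By Lemma \ref{compare} and \eqref{ends},
\begin{equation}\label{fromminus}
I(z)\le e^2\omega_d^{-1}s^{-d}\,\Ld(E).
\end{equation}
If $s\le1/2$, we conclude by integrating \eqref{fromplus} in $z$. If $s>1/2$, set $R:=d\log\frac1{1-s}$. Then \eqref{fromplus} and \eqref{fromminus} together give
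$$\int_{\R^d}I(z)\dd z\le C\,\Ld(E)\int_{\R^d}\min\{1,e^{R-|z|}\}\dd z\le C(1+R)^d\,\Ld(E)\le C\,\ell(t)\,\Ld(E).\qedhere$$
\end{proof}

The constant does not depend on $\varepsilon$, so we can remove the penalization.

\begin{proposition}\label{twostep}
There is an $\Omega$-valued martingale $(X_0,X_1,X_2)$, with $X_0\sim\mu$ and $X_2\sim\nu$, which satisfies \eqref{keyest} for every $t\in[0,2)$ and every Borel set $E$.
\end{proposition}

\begin{proof}
Consider the triples constructed above as $\varepsilon\to0$. By Lemma \ref{bass}(c), $\varepsilon W_1\to0$ in $L^2$. Also, $X_1-\varepsilon W_1\in\Omega$ by \eqref{almost}. So the triples are bounded in $L^2$ and, along a sequence, they converge in law to an $\Omega$-valued triple with the same first and last marginals. For bounded continuous $\psi$, \eqref{almost} gives
$$\E[\psi(X_0)(X_1-X_0)]=0,\qquad\big|\E[\psi(X_0,X_1)(X_2-X_1)]\big|\le\|\psi\|_\infty\,\E|\varepsilon W_1|\to0 .$$
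By uniform integrability, the limit is a martingale.

Let $F_n^\pm:=\min\{n,1/f^\pm\}$ and $0\le\varphi\in C_c(\R^d)$. By Proposition \ref{key},
$$\E\big[\varphi(X_t)\min\{F_n^+(X_0),F_n^-(X_2)\}\big]\le C\,\ell(t)\int_{\R^d}\varphi\dd x .$$
The left-hand side passes to the limit. Indeed, $F_n^+$ and $F_n^-$ can be approximated by continuous functions in $L^1(\mu)$ and $L^1(\nu)$, and the resulting error is uniform in $\varepsilon$ because the laws of $X_0$ and $X_2$ are fixed. We then let $n\to\infty$. Both sides of \eqref{keyest} are Radon measures in $E$, so the inequality for all such $\varphi$ implies it for all Borel sets.
\end{proof}

To get estimates in terms of $f$ alone, we first cancel the common mass. All the results below are trivial if $f=0$, so assume $f\neq0$. The functions
$$\tilde f^\pm:=f^\pm-\min\{f^+,f^-\}$$
have the same integral $m>0$, their product vanishes, and $\tilde f^++\tilde f^-=|f|$. They are still in convex order, since $\tilde f^--\tilde f^+=f$. Apply Proposition \ref{twostep} to $\tilde f^\pm/m$, and let $Q$ be $m$ times the law of the resulting martingale. It is a measure in the variable $\mathbf x=(x_0,x_1,x_2)\in\Omega^3$. With
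$$\Lambda(\mathbf x):=\max\{\tilde f^+(x_0),\tilde f^-(x_2)\},$$
the factors $m$ cancel in \eqref{keyest}, and we get
\begin{equation}\label{Q1}
\int\frac{\one_E(x_t)}{\Lambda}\dd Q\le C\,\ell(t)\,\Ld(E),\qquad0\le t<2 .
\end{equation}
Since $\Lambda$ equals one of the two numbers $\tilde f^+(x_0)$ and $\tilde f^-(x_2)$, we also have
\begin{equation}\label{Q2}
\int\chi(\Lambda)\dd Q\le\int_{\{f\ne0\}}|f|\,\chi(|f|)\dd x\qquad\text{for every Borel }\chi:(0,\infty)\to[0,\infty).
\end{equation}
Let $\rho_t$ be the image of $Q$ under $\mathbf x\mapsto x_t$, and let $\bar\rho:=\frac12\int_0^2\rho_t\dd t$. We can now prove \eqref{goal2}. The notations $f^*$ and $f^{**}$ are recalled in Appendix \ref{app}.

\begin{theorem}\label{density}
Problem \eqref{eq} has a solution $\sigma\in L^1(\Omega,\R^{d\times d})$ such that
$$(\tr\sigma)^{**}(\tau)\le C D^2f^{**}(\tau)\qquad\text{for all }\tau>0 .$$
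In particular, $\|\tr\sigma\|_{L^p}\le CD^2\|f\|_{L^p}$ for $1\le p\le\infty$, and
$$\|\tr\sigma\|_{L^{p,q}}\le Cp'D^2\|f\|_{L^{p,q}}\qquad\text{for }1<p<\infty,\ 1\le q\le\infty .$$
\end{theorem}

\begin{proof}
Let $\tau>0$, $\Ld(E)\le\tau$ and $\lambda:=f^*(\tau)$. We have $1\le\lambda/\Lambda+(\Lambda-\lambda)_+/\Lambda$. Using \eqref{Q1}, \eqref{Q2} and then \eqref{A1},
$$\rho_t(E)\le C\,\ell(t)\,\lambda\tau+\int_\Omega(|f|-\lambda)_+\dd x\le C\,\ell(t)\int_0^\tau f^*(s)\dd s .$$
Integrating in $t$ gives $\bar\rho(E)\le C\int_0^\tau f^*$. Letting $\tau\to0$ shows that $\bar\rho\ll\Ld$, and by \eqref{A1} its density satisfies
\begin{equation}\label{rhobar}
\bar\rho^{**}\le Cf^{**}.
\end{equation}
For $t\in[0,2]$ define the positive semidefinite measure $\sigma_t$ by
$$\langle\sigma_t,\Psi\rangle:=\sum_{j=0}^1\int\!\!\int_0^1\big(\min\{t-j,1\}-s\big)_+\,\Psi(x_{j+s}):(x_{j+1}-x_j)\otimes(x_{j+1}-x_j)\dd s\dd Q .$$
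For a smooth function $\psi$, apply Taylor's formula on each segment of the broken line up to time $t$. The first-order terms are constant multiples of $\nabla\psi(x_j)\cdot(x_{j+1}-x_j)$, and they integrate to zero by the martingale property. Hence
\begin{equation}\label{sigmat}
\dv^2\sigma_t=\rho_t-\rho_0,\qquad0\le\sigma_t\le\sigma_2,\qquad\tr\sigma_2\le2D^2\bar\rho .
\end{equation}
Since $\rho_2-\rho_0=f$, the measure $\sigma:=\sigma_2$ solves \eqref{eq}. The estimates follow from \eqref{rhobar}, \eqref{sigmat}, \eqref{A2} and \eqref{A3}.
\end{proof}

\begin{remark}\label{sharp1}
Although \eqref{eq} is of second order, no summability is gained when $d\ge2$. Write $x=(x',x_d)\in\Omega=[0,1]^d$ and take
$$f(x)=G(x')H''(x_d),\qquad0\le G\in L^1,\quad0\le H\in C_c^\infty(0,1),\quad H\neq0 .$$
Then $\sigma=GH\,e_d\otimes e_d$ solves \eqref{eq}, and it is the only solution. Indeed, testing with $|x'|^2$ gives $\sigma_{ii}=0$ for $i<d$. By positivity only $\sigma_{dd}$ can be non-zero, and it is determined by $\partial_d^2\sigma_{dd}=f$ and its compact support. The functions $f$ and $\tr\sigma$ belong to exactly the same Lorentz spaces, namely those containing $G$.
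\end{remark}

\section{New estimates on martingale plans and diffusions}

We now prove \eqref{goal1}. A bound on $\sigma$ leads to a diffusion with small coefficients, but the displacement of a diffusion need not be bounded. So we go back to the broken lines and replace each segment by a chain of short jumps, performed simultaneously by different particles. The estimate \eqref{Q1} guarantees that enough particles are available at every point.

\begin{theorem}\label{jumps}
Suppose that $f^+\ge c>0$ a.e.\ on $\Omega$. Then there is a martingale plan $\gamma\in\Pi(\mu,\nu)$ such that
\begin{equation}\label{tail}
\gamma\Big(\Big\{|x-y|^2>\frac{CD^2}{c}f^{**}(\tau)\Big\}\Big)\le c\,\tau\qquad\text{for all }\tau>0 .
\end{equation}
In particular,
$$|x-y|^2\le\frac{CD^2}{c}\,\|f\|_{L^\infty}\qquad\text{for $\gamma$-a.e. }(x,y),$$
and, for $1<p<\infty$ and $1\le q\le\infty$,
$$\big\|\,|x-y|^2\big\|_{L^{p,q}(\gamma)}\le Cp'D^2c^{-1/p'}\,\|f\|_{L^{p,q}(\Omega)} .$$
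\end{theorem}

\begin{proof}
Let $\lambda_0:=c/C_0$, where $C_0\ge90$ is a dimensional constant chosen in Step 2. For $Q$-a.e.\ $\mathbf x$ we have $\Lambda>0$, and we set
$$N=N(\mathbf x):=\big\lceil\sqrt{\lambda_0/\Lambda}\,\big\rceil .$$
Thus $N^2\le4\lambda_0/\Lambda$ if $\Lambda\le\lambda_0$, and $N=1$ otherwise.

\emph{Step 1: cutting one segment.} Fix $\mathbf x$, $j\in\{0,1\}$ and $\theta\in[\frac13,\frac23]$. Consider the nodes
$$s_0:=0,\qquad s_i:=\frac{i-\theta}{N}\quad(1\le i\le N),\qquad s_{N+1}:=1 .$$
The gaps $h_i:=s_i-s_{i-1}$ lie in $[\frac1{3N},\frac1N]$. With $z_i:=x_{j+s_i}$, define a measure on $\Omega\times\Omega$ by
$$\eta_{\mathbf x,j,\theta}:=\frac{\delta_{(z_0,z_1)}}{h_1}+\sum_{i=1}^N(1-s_i)\Big(\frac{\delta_{(z_i,z_{i+1})}}{h_{i+1}}+\frac{\delta_{(z_i,z_{i-1})}}{h_i}\Big).$$
Given a function $\psi$, put $\Delta_i:=(\psi(z_i)-\psi(z_{i-1}))/h_i$. Summation by parts gives
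\begin{equation}\label{eta1}
\int(\psi(y)-\psi(x))\dd\eta_{\mathbf x,j,\theta}=\Delta_1+\sum_{i=1}^N(1-s_i)(\Delta_{i+1}-\Delta_i)=\sum_{i=1}^{N+1}h_i\Delta_i=\psi(x_{j+1})-\psi(x_j).
\end{equation}
Since $(z_i-z_{i-1})/h_i=x_{j+1}-x_j$ for every $i$, the two jumps from each interior node balance, and
\begin{equation}\label{eta2}
\int\psi(x)(y-x)\dd\eta_{\mathbf x,j,\theta}=\psi(x_j)(x_{j+1}-x_j).
\end{equation}
The right-hand sides do not involve $N$. This is why $N$ may depend on the whole path $\mathbf x$.

Let $\eta_{\mathbf x}$ be the average over $\theta\in[\frac13,\frac23]$ of $\eta_{\mathbf x,0,\theta}+\eta_{\mathbf x,1,\theta}$. The mass leaving $z_0$ is at most $3N$, and the mass leaving each interior node is at most $6N$. As $\theta$ varies, $s_1,\dots,s_N$ are uniformly distributed on disjoint intervals of length $\frac1{3N}$. Hence $\eta_{\mathbf x}$ has total mass at most $18N^2$, and its first marginal $S_{\mathbf x}$ satisfies
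\begin{equation}\label{eta3}
S_{\mathbf x}\le3N(\delta_{x_0}+\delta_{x_1})+18N^2\int_0^2\delta_{x_t}\dd t .
\end{equation}
Moreover,
\begin{equation}\label{eta4}
|x-y|^2\le D^2/N^2\le D^2\Lambda(\mathbf x)/\lambda_0\qquad\eta_{\mathbf x}\text{-a.e.}
\end{equation}

\emph{Step 2: the mass needed for the jumps.} Set $\eta:=\int\eta_{\mathbf x}\dd Q$. Its first marginal is $S=S'+S''$, where
$$S':=\int_{\{\Lambda\le\lambda_0\}}S_{\mathbf x}\dd Q,\qquad S'':=\int_{\{\Lambda>\lambda_0\}}S_{\mathbf x}\dd Q .$$
On $\{\Lambda\le\lambda_0\}$ we have $N\le N^2\le4\lambda_0/\Lambda$. So \eqref{eta3} and \eqref{Q1} give $S'\le C_1\lambda_0\Ld$, with $C_1$ depending only on $d$. Choose $C_0:=\max\{C_1,90\}$. As $S'$ is concentrated on $\Omega$, we obtain
\begin{equation}\label{room}
S'\le\mu,\qquad S''(\Omega)\le18\,Q(\{\Lambda>\lambda_0\}).
\end{equation}
In particular $\eta$ is finite. Disintegrate it as $\eta=S\otimes\kappa$, and write $T\kappa:=\int\kappa_x\dd T(x)$ for $0\le T\le S$. By \eqref{eta2} and the martingale property of $Q$, the probability $\kappa_x$ has barycenter $x$ for $S$-a.e.\ $x$. By \eqref{eta1},
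\begin{equation}\label{balance}
S\kappa-S=\nu-\mu .
\end{equation}

\emph{Step 3: the plan.} By \eqref{room},
$$\gamma':=S'\otimes\kappa+(Id,Id)_\#(\mu-S')$$
is a martingale plan from $\mu$ to $\mu':=\mu-S'+S'\kappa$. Outside the diagonal, $\gamma'\le\eta$. By \eqref{balance}, $\nu-\mu'=S''\kappa-S''$. It follows that $(\mu'-\nu)_+\le S''$ and, by Jensen's inequality, that $\mu'\preceq\nu$. Apply Strassen's theorem to $(\mu'-\nu)_+\preceq(\nu-\mu')_+$ and leave the common mass in place. This gives a martingale plan $\gamma''$ from $\mu'$ to $\nu$ with $\gamma''(\{x\ne y\})\le S''(\Omega)$.

Let $(X,Z,Y)$ be a Markov chain with $(X,Z)\sim\gamma'$ and $(Z,Y)\sim\gamma''$. The law $\gamma$ of $(X,Y)$ is a martingale plan from $\mu$ to $\nu$, and for every $r>0$,
\begin{equation}\label{compose}
\gamma(\{|x-y|>r\})\le\eta(\{|x-y|>r\})+S''(\Omega).
\end{equation}

\emph{Step 4: the estimate.} Fix $\tau>0$, and let $\lambda:=f^{**}(\tau)$ and $r^2:=D^2\lambda/\lambda_0$. If $\lambda\ge\lambda_0$, then $r\ge D$ and \eqref{tail} is trivial. Otherwise $N^2\le4\lambda_0/\lambda$ on $\{\Lambda>\lambda\}$, and by \eqref{eta4} only these paths produce jumps longer than $r$. From \eqref{compose}, \eqref{room} and \eqref{Q2} we get
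$$\gamma(\{|x-y|>r\})\le\Big(72\,\frac{\lambda_0}\lambda+18\Big)Q(\{\Lambda>\lambda\})\le90\,\frac{\lambda_0}{\lambda}\int_{\{|f|>\lambda\}}|f|\dd x .$$
Since $\lambda\ge f^*(\tau)$, the set $\{|f|>\lambda\}$ has measure at most $\tau$. By \eqref{A1}, the last integral is at most $\lambda\tau$. As $90\lambda_0\le c$, this proves \eqref{tail} with $C=C_0$.

By \eqref{tail}, the decreasing rearrangement of $|x-y|^2$ with respect to $\gamma$ is bounded by the function $s\mapsto CD^2c^{-1}f^{**}(s/c)$. The last two claims follow from $f^{**}\le\|f\|_{L^\infty}$ and from \eqref{A2}.
\end{proof}

\begin{remark}
Theorem \ref{jumps} is optimal up to the constant. By \eqref{quad}, the exponent $1/2$ in \eqref{goal1} cannot be improved in any direction $f$. To see that the norm of $f$ cannot be weakened when $d\ge2$, take $f$ as in Remark \ref{sharp1} with $|f|\le1$, and let $f^+=1$ and $f^-=1+f$. Every martingale plan satisfies $\int|x'-y'|^2\dd\gamma=\int|x'|^2f=0$, so it preserves $x'$. Applying \eqref{quad} on each line gives
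$$\E_\gamma\big[\,|x-y|^2\,\big|\,x'\big]=2\,G(x')\int_0^1H .$$
By Jensen's inequality, $M_{2p}(\mu,\nu)^2\ge c_H\|f\|_{L^p}$ for all $1\le p\le\infty$, where $c_H>0$ depends only on $H$.
\end{remark}

We turn to continuous time. A \emph{martingale diffusion} with coefficient $a$ is a continuous martingale $(M_t)_{t\in[0,1]}$ with $\langle M\rangle_t=\int_0^ta(s,M_s)\dd s$, where $a\ge0$ is a Borel matrix field. We use the superposition principle of Figalli \cite{Fig08} and Trevisan \cite{Tre}, in the following form (see also \cite[Theorem 2.1]{HT}). Let $(\mu_t)_{t\in[0,1]}$ be a weakly continuous curve of probability measures on $\Omega$ such that
\begin{equation}\label{FP}
\partial_t\mu_t=\tfrac12\dv^2(a\mu_t)\quad\text{in }\mathcal D'((0,1)\times\R^d),\qquad\int_0^1\!\!\int_\Omega\tr a\dd\mu_t\dd t<\infty .
\end{equation}
Then there is a martingale diffusion with coefficient $a$ such that $M_t\sim\mu_t$ for every $t$.

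The next result is the martingale counterpart of the bound on displacement interpolations in \cite{Dw}. It needs no lower bound on the densities.

\begin{theorem}\label{interpolation}
There is a martingale diffusion from $\mu$ to $\nu$, with $\tr a(t,\cdot)\le4D^2/\min\{t,1-t\}$, whose marginals have densities $f_t$ satisfying
$$f_t^{**}\le C\big((f^+)^{**}+(f^-)^{**}\big)\qquad\text{for all }t\in[0,1].$$
In particular, $(f_t)_{t\in[0,1]}$ is bounded in $L^\infty$, or in $L^{p,q}$, when $f^+$ and $f^-$ belong to that space.
\end{theorem}

\begin{proof}
Let $\bar f:=\min\{f^+,f^-\}+\bar\rho$, which is a probability density. Put $\sigma':=\frac12\int_0^2\sigma_t\dd t$ and $\sigma'':=\sigma_2-\sigma'$. By \eqref{sigmat}, both are positive semidefinite with trace at most $2D^2\bar f$, and
$$\dv^2\sigma'=\bar f-f^+,\qquad\dv^2\sigma''=f^--\bar f .$$
Define
\begin{align*}
f_t&:=(1-2t)f^++2t\bar f,& a(t,\cdot)&:=4\sigma'/f_t&&\text{for }t\le1/2,\\
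f_t&:=(2-2t)\bar f+(2t-1)f^-,& a(t,\cdot)&:=4\sigma''/f_t&&\text{for }t>1/2,
\end{align*}
with $a=0$ where $f_t=0$. Since $f_t\ge2\min\{t,1-t\}\bar f$, both \eqref{FP} and the bound on $\tr a$ hold. The bound on $f_t^{**}$ follows from \eqref{rhobar}.
\end{proof}

Finally, under a lower bound one can prescribe all the marginals and keep the volatility bounded. No regularity in the space variable is required.

\begin{theorem}\label{volatility}
Let $(f_t)_{t\in[0,1]}$ be probability densities on $\Omega$, increasing in convex order, with $f_t\ge c>0$ and $\|f_t-f_s\|_{L^\infty}\le L|t-s|$. Then there is a martingale diffusion such that $M_t$ has density $f_t$ for every $t$, and
$$\tr a\le CD^2L/c .$$
In particular, if $f^\pm\ge c$ and $f\in L^\infty$, then $\mu$ and $\nu$ are joined by a martingale diffusion with $\tr a\le CD^2\|f\|_{L^\infty}/c$.
\end{theorem}

\begin{proof}
Let $f^n_t$ be the piecewise affine interpolation of $f_t$ between the times $i/n$. Applying Theorem \ref{density} to each pair $(f_{i/n},f_{(i+1)/n})$ and multiplying by $n$, we get a matrix field $\Sigma^n\ge0$ on $[0,1]\times\Omega$ with
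$$\partial_tf^n_t=\dv^2\Sigma^n,\qquad\tr\Sigma^n\le CD^2L .$$
A subsequence converges weakly-$*$ in $L^\infty$ to some $\Sigma\ge0$ with the same bound. Since $\|f_t^n-f_t\|_{L^\infty}\le L/n$, we have $\partial_tf_t=\dv^2\Sigma$. Choose jointly Borel versions of $\Sigma$ and of $(t,x)\mapsto f_t(x)$. Then \eqref{FP} holds with $a:=2\Sigma/f_t$ on $\Omega$ and $a:=0$ elsewhere. For the last statement, take $f_t=(1-t)f^++tf^-$.
\end{proof}

\begin{remark}
If $f^\pm\ge c$ and $f\in L^p$ with $1\le p<\infty$, take $f_t=(1-t)f^++tf^-$ and $a=2\sigma/f_t$, with $\sigma$ given by Theorem \ref{density}. Then
$$\E\int_0^1\big(\tr a(t,M_t)\big)^p\dd t\le(CD^2)^p\,c^{1-p}\,\|f\|_{L^p}^p .$$
This bounds, in every dimension, the martingale Benamou--Brenier cost that \cite{HT} estimates for $d=1$. Our constants grow quickly with $d$. We do not know whether those in \eqref{goal1} and in the $L^\infty$ case of Theorem \ref{density} can be taken independent of the dimension.
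\end{remark}

\section{Appendix: Rearrangements and Lorentz spaces}\label{app}

The facts below can be found in \cite[Chapters 2--4]{BS}. For an integrable function $u$ on a space with a finite measure $\mathfrak m$, and for $\tau>0$, set
$$u^*(\tau):=\inf\{\lambda\ge0:\ \mathfrak m(\{|u|>\lambda\})\le\tau\},\qquad u^{**}(\tau):=\frac1\tau\int_0^\tau u^*(s)\dd s .$$
Then $\mathfrak m(\{|u|>u^*(\tau)\})\le\tau$ and $u^*\le u^{**}\le\|u\|_{L^\infty}$. Unless another measure is indicated, $\mathfrak m$ is the Lebesgue measure on $\Omega$. In that case
\begin{equation}\label{A1}
\tau\,u^{**}(\tau)=\sup_{\Ld(E)\le\tau}\int_E|u|\dd x=\tau\,u^*(\tau)+\int_\Omega\big(|u|-u^*(\tau)\big)_+\dd x ,
\end{equation}
and in particular $u\mapsto u^{**}$ is subadditive. For $1<p<\infty$ and $1\le q\le\infty$, the Lorentz space $L^{p,q}$ is defined by the quasinorm
$$\|u\|_{L^{p,q}}:=\big\|\tau^{1/p}u^*(\tau)\big\|_{L^q(\R^+,\frac{\mathrm d\tau}\tau)},$$
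and $L^{p,p}=L^p$. With $p'=p/(p-1)$, Hardy's inequality gives
\begin{equation}\label{A2}
\|u\|_{L^{p,q}}\le\big\|\tau^{1/p}u^{**}(\tau)\big\|_{L^q(\R^+,\frac{\mathrm d\tau}\tau)}\le p'\,\|u\|_{L^{p,q}} .
\end{equation}
Lastly, by the Hardy--Littlewood--P\'olya principle,
\begin{equation}\label{A3}
u^{**}\le v^{**}\quad\Longrightarrow\quad\|u\|_{L^p}\le\|v\|_{L^p}\quad\text{for all }1\le p\le\infty .
\end{equation}

\end{document}
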